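# Spectral curves of commuting discrete-time linear switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pairs of discrete-time linear switched systems whose cascade does not depend on the order of the two systems. Both have $D$ modes, $m$ inputs, $m$ outputs and zero initial state, and they share the switching signal. We show that their input-output maps satisfy a polynomial relation, and so define a spectral curve. Its genus is unbounded already for $D=2$, $m=1$. However, every component of the curve has gonality at most $2mD$, whatever the state-space dimensions are. This bound is attained for all $D\ge2$ and $m\ge1$. The main tool is a sharp trace test for nilpotency of matrices of non-commutative formal power series.

## 1 Introduction

This paper is about cascades of discrete-time linear switched systems (DTLSSs), the system class whose realization theory was developed by Petreczky, Bako and van Schuppen [1].

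**Commuting systems.** Two scalar time-invariant linear filters can be applied in either order. For DTLSSs the order usually matters. We ask the following questions.

- If the order does not matter, how are the two systems related?
- Which relations are possible with a given number of modes?

**Motivation.** In [1], the complexity of an input-output map is the rank of its Hankel-matrix, and the number of modes is held fixed. The questions above reveal a restriction which is imposed by the number of modes and which no increase of the Hankel rank can remove. The linear subsystems do not explain it, since all of them may have zero transfer function.

**Contribution of the paper.** Consider DTLSSs with $D$ modes, $m$ inputs, $m$ outputs and zero initial state. We prove that commuting input-output maps satisfy a polynomial relation, and that every component of the resulting curve has a non-constant rational function of degree at most $2mD$. Conversely, for $D\ge2$, every real curve with a real map of degree at most $mD$ onto the projective line or an elliptic curve occurs. It follows that $2mD$ is the exact bound for $D\ge 2$.

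**Related work.** Spectral curves originate in the work of Burchnall and Chaundy on differential operators [2]; see [3] for periodic difference operators. We borrow their idea of letting one operator act on the eigenspaces of the other.

Centralizers in free algebras [4] and in free group algebras [5] give only rational curves. The closest earlier result is due to Volčič [6]: the non-scalar subfields of a free skew field are exactly the function fields of genus zero or one. This covers scalar DTLSSs with a mode-independent output matrix, whose input-output maps are rational formal power series. For that subclass it says more than our bound does. General DTLSSs behave like *matrices* of such series, and for them no genus bound holds. We know of no earlier gonality bound in this setting. The existence of elliptic subfields, which we use for sharpness, is due to [6].

Our trace test uses a valuation with commutative leading terms. Such a valuation was studied by Lichtman [7], and Klep and Volčič applied it to commutators [8]. We also use the classical fact that null Lagrangians are affine in rank-one directions [9].

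**Outline.** §2 recalls the time-invariant case and §3 contains the definitions. The main results are stated in §4–§5. The tools on formal power series are developed in §6. The main results are proved in §7, and two technical lemmas in Appendix A.

**Notation.** Let $Q=\{1,\dots,D\}$. The set of words over $Q$ is $Q^*$, and the set of non-empty words is $Q^+$. For $w=q_1\cdots q_l$ and any family $A_q$, put $|w|=l$ and $A_w=A_{q_l}\cdots A_{q_1}$. We write $\mathbb C\langle z\rangle$ and $\mathbb C\langle\langle z\rangle\rangle$ for polynomials and formal power series in non-commuting variables $z_1,\dots,z_D$. A series is *proper* if its constant term is zero.

The *gonality* of an irreducible complex curve is the least degree of a non-constant rational function on its smooth projective model. A *real curve* is a smooth projective curve over $\mathbb R$ which is irreducible over $\mathbb C$. A *real elliptic curve* is given by $\eta^2=\xi^3+a\xi+b$, where $a,b\in\mathbb R$ and the cubic has distinct roots.

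## 2 Commuting linear systems

This section serves only as a comparison. Let $F(s)$ and $G(s)$ be commuting $m\times m$ transfer matrices. They generate a commutative algebra over $\mathbb C(s)$, whose residue fields have degree at most $m$ over $\mathbb C(s)$. As the frequency $s$ varies, the joint eigenvalues of $F(s)$ and $G(s)$ trace out a plane curve. Each component is an image of a cover of the $s$-line of degree at most $m$, so it has gonality at most $m$.

A switched system has no frequency variable. A function of small degree on its spectral curve has to be found in another way.

## 3 Linear switched systems

**Definition 1.** In this paper a DTLSS is a system with real matrices
$$
x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t,\qquad x_0=0, \tag{1}
$$
where $x_t\in\mathbb R^n$, $u_t,y_t\in\mathbb R^m$, and the switching signal $q_t\in Q$ is arbitrary.

A *kernel* is a map $F:Q^+\to\mathbb C^{m\times m}$. It acts on inputs by $y_t=\sum_{k=0}^tF(q_k\cdots q_t)u_k$. By [1, Lemma 1], the input-output map of (1) is the kernel formed by its Markov-parameters:
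$$
f(q)=0,\qquad f(q_0vq)=C_qA_vB_{q_0}\qquad(q_0,q\in Q,\ v\in Q^*).
$$
Such kernels are called *realizable*. The minimal realizations of $f$ are isomorphic, and their dimension is the rank of the Hankel-matrix $H_f$ [1, Theorems 3 and 5].

**Definition 2 (Cascade).** Applying $G$ and then $F$, under the same switching signal, gives the kernel
$$
(FG)(q_0\cdots q_t)=\sum_{k=0}^tF(q_k\cdots q_t)\,G(q_0\cdots q_k). \tag{2}
$$
A *commuting pair* is a pair of realizable kernels $f,g$ with $fg=gf$.

Kernels form an associative algebra with identity. If a mode-dependent feedthrough term is allowed in (1), the resulting kernels are closed under sums and products. They are also closed under $F\mapsto(1-F)^{-1}$ when $F$ has no feedthrough. To see this, apply the usual interconnection formulas in each mode.

**Definition 3 (Spectral curve).** The spectral curve of a commuting pair is the common zero set in $\mathbb C^2$ of all $P\in\mathbb C[X,Y]$ with $P(f,g)=0$. By a *component* we mean a one-dimensional irreducible component.

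The spectral curve may degenerate to a point, for example when $f=g=0$.

**Definition 4.** For a minimal realization (1) of $f$, put
$$
r(f)=\min\big\{\operatorname{rank}[B_1,\dots,B_D],\ \operatorname{rank}[C_1^T,\dots,C_D^T]\big\}.
$$

These are the ranks of the first block column and the first block row of $H_f$. Clearly $r(f)\le mD$.

**Notation 1.** For $m=1$, let $[w]$ be the kernel which equals $1$ at $w$ and $0$ elsewhere. Then $[qv][wq']$ equals $[wqv]$ if $q=q'$, and is zero otherwise. The kernel $[q]$ is a feedthrough term, and $[qq']$ has a one-dimensional realization. Hence $[w]$ is realizable whenever $|w|\ge2$.

## 4 Main results on spectral curves

**Theorem 1 (Polynomial relation).** For every commuting pair $f,g$ there is a non-zero $P\in\mathbb C[X,Y]$ with $P(f,g)=0$ and $\deg_YP\le\operatorname{rank}H_f$.

**Theorem 2 (Gonality).** Let $f,g$ be a commuting pair with $f\ne0$. Every component of its spectral curve has gonality at most $2r(f)$, and hence at most $2mD$.

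The proofs are in §7. The genus admits no such bound.

**Example 1.** Let $D=2$ and $m=1$. Let $p$ be a real polynomial of degree $2\gamma$ such that $Xp(X)$ has distinct roots. Put
$$
\alpha=[12],\quad\beta=[21],\quad f=\alpha\beta+\beta\alpha,\quad g=\alpha+\beta\,p(f).
$$
Thus $f$ outputs $u_{t-2}$ if $q_{t-2}\ne q_{t-1}\ne q_t$, and zero otherwise. Since $\alpha^2=\beta^2=0$, the kernel $f$ commutes with $\alpha$ and $\beta$, and $g^2=f\,p(f)$. The powers of $f$ are linearly independent. So the spectral curve is the whole curve $Y^2=Xp(X)$, which has genus $\gamma$.

In contrast, a smooth plane sextic has gonality $5$. By Theorem 2 it never occurs for $D=2$, $m=1$.

## 5 Main results on existence of commuting pairs

**Theorem 3 (Existence).** Let $D\ge2$. Let $\Gamma$ be a real curve with a morphism, defined over $\mathbb R$ and of degree at most $mD$, onto $\mathbb P^1$ or onto a real elliptic curve. Then there is a commuting pair with $D$ modes and $m$ inputs and outputs whose spectral curve is irreducible and birational to $\Gamma$.

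**Theorem 4 (Sharpness).** For all $D\ge2$ and $m\ge1$, there is a commuting pair whose spectral curve is irreducible and has gonality exactly $2mD$.

**Remark 1.** Every real curve $\Gamma$ therefore occurs for scalar systems with enough modes. If $\Gamma$ has positive genus, the least number of modes is at least half its gonality. It is at most the least degree of a non-constant real rational function on $\Gamma$.

## 6 Formal power series

**Definition 5.** A *trace functional* is a linear map $\theta:\mathbb C\langle\langle z\rangle\rangle\to\mathbb C$ which depends on finitely many coefficients and satisfies $\theta(ab)=\theta(ba)$. For square matrices $A_1,\dots,A_D$ over a field containing $\mathbb C$, put
$$
\varphi_\theta=\sum_{w\in Q^+}\frac{\theta(z_w)}{|w|}\operatorname{tr}A_w. \tag{3}
$$

The sum is finite. The functions we construct on the spectral curve will have this form. The next lemma, proved in Appendix A, describes their poles.

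**Lemma 1 (Principal parts).** Let $A_q$ be $N\times N$ matrices over $\mathbb C((s))$. Put $\Lambda=\mathbb C[[s]]^N$ and $k=\dim_{\mathbb C}(\Lambda+\sum_qA_q\Lambda)/\Lambda$. There is a $k\times k$ matrix $S$ over $\mathbb C\langle\langle z\rangle\rangle$ such that, for every trace functional $\theta$, the principal part of $\varphi_\theta$ is
$$
\sum_{j\ge1}\frac{\theta(\operatorname{tr}S^j)}{j}\,s^{-j}.
$$

Write $S^{\rm ab}$ for the matrix obtained from $S$ by letting the variables commute. The factor $2$ in Theorem 2 comes from the following result.

**Theorem 5 (Trace test).** Let $S_i$ be finitely many square matrices over $\mathbb C\langle\langle z\rangle\rangle$, of sizes $k_i$. Assume that every $S_i^{\rm ab}$ is nilpotent, and that some $S_i$ is not nilpotent. Then there is a trace functional $\theta$ such that

1. $\theta(\operatorname{tr}S_i^j)=0$ for all $i$ and all $j>2k_i$;
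2. $\theta(\operatorname{tr}S_i^j)\ne0$ for some $i$ and some $j\ge1$.

The proof requires some preparation.

**Jets.** Introduce commuting variables $\omega_q^\beta$ for $q\in Q$ and $\beta\in\mathbb N^2$. The *order* of $\omega_q^\beta$ is $|\beta|=\beta_1+\beta_2$, and we write $\omega_q=\omega_q^{(0,0)}$. Let
$$
\mathcal J=\mathbb C[[\omega_1,\dots,\omega_D]]\,[\omega_q^\beta:|\beta|\ge1],
$$
and let $\mathbb F$ be its field of fractions. The total derivatives and the Euler operators on $\mathbb F$ are
$$
d_i=\sum_{q,\beta}\omega_q^{\beta+e_i}\frac{\partial}{\partial\omega_q^\beta}\quad(i=1,2),\qquad
\mathcal E_q=\sum_\beta(-d_1)^{\beta_1}(-d_2)^{\beta_2}\frac{\partial}{\partial\omega_q^\beta},
$$
where $e_1,e_2$ are the unit vectors. The derivations $d_1,d_2$ commute, and the usual telescoping gives $\mathcal E_qd_i=0$.

**Lemma 2.** Let $p$ be a $k\times k$ matrix over $\mathbb F$. Suppose that $\chi(t)=\det(I-tp)$ depends on a variable of positive order. Then $\mathcal E_q(\operatorname{tr}p^j)\neq0$ for some $q$ and some $1\le j\le2k$.

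*Proof.* Put $F_j=\operatorname{tr}p^j$, and suppose that $\mathcal E_qF_j=0$ for all $q$ and all $j\le2k$. Let $\nu\ge1$ be the largest order of a variable on which $\chi$ depends. By Newton's identities, no $F_j$ depends on a variable of higher order, and one of $F_1,\dots,F_k$ depends on some $\omega_q^\beta$ with $|\beta|=\nu$. Fix this $q$.

The monomials $\xi^\beta$ are linearly independent functions of $\xi\in\mathbb C^2$. So we can choose $\xi$ such that the derivation
$$
\delta=\sum_{|\beta|=\nu}\xi^\beta\frac{\partial}{\partial\omega_q^\beta}
$$
does not annihilate all of $F_1,\dots,F_k$.

The variables of order $2\nu$ enter $\mathcal E_qF_j$ only through the term
$$
(-1)^\nu\sum_{q'}\sum_{|\beta|=|\gamma|=\nu}
\frac{\partial^2F_j}{\partial\omega_q^\beta\,\partial\omega_{q'}^\gamma}\;\omega_{q'}^{\beta+\gamma}.
$$
For $j\le2k$, this linear form in those variables must vanish. Evaluate it at $\omega_q^\kappa=\xi^\kappa$ and $\omega_{q'}^\kappa=0$, for $|\kappa|=2\nu$ and $q'\ne q$. We obtain $\delta^2F_j=0$ for $j\le2k$.

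Now $\chi=\exp(-\sum_jF_jt^j/j)$, so $\delta\chi=b\chi$ with $b=-\sum_j(\delta F_j)t^j/j$. Since $\delta b\equiv0$ modulo $t^{2k+1}$, induction gives
$$
\delta^i\chi\equiv b^i\chi\pmod{t^{2k+1}}\qquad(i\ge1).
$$
The lowest term of $b$ has some degree $e$ with $1\le e\le k$. Choose $i$ with $k<ie\le2k$. The right side has a non-zero coefficient at $t^{ie}$, whereas the left side has degree at most $k$. This is a contradiction. ∎

**Symbols.** Equip $\mathbb F((\hbar))$ with the product
$$
a\star b=\sum_{l\ge0}\frac{\hbar^l}{l!}(d_1^la)(d_2^lb).
$$
This is the composition rule for symbols of differential operators, and it is associative because $d_1,d_2$ are commuting derivations. Leading coefficients multiply as in $\mathbb F$. Hence we obtain a skew field $\mathbb K$, with valuation $\operatorname{ord}$ given by the lowest power of $\hbar$.

Modulo $d_1\mathbb F+d_2\mathbb F$, both $(d_1^la)(d_2^lb)$ and $(d_1^lb)(d_2^la)$ equal $(-1)^la\,d_1^ld_2^lb$. Applying $\mathcal E_q$ to each coefficient, we get
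$$
\mathcal E_q(a\star b)=\mathcal E_q(b\star a)\qquad(a,b\in\mathbb K). \tag{4}
$$

The coefficient of $\hbar^l$ in a $\star$-product of $N$ of the variables $\omega_q$ is a polynomial of degree $N$ and of total order $2l$, homogeneous in both senses. Hence $z_q\mapsto\omega_q$ extends to a homomorphism
$$
\iota:\mathbb C\langle\langle z\rangle\rangle\to\mathcal J[[\hbar]]\subset\mathbb K .
$$

This homomorphism is injective. Since it preserves degrees, it suffices to consider a homogeneous polynomial $a$ with $\iota(a)=0$. Substitute polynomials in two variables for the $\omega_q$, their partial derivatives for the $\omega_q^\beta$, and $1$ for $\hbar$. It follows that $a$ vanishes on all tuples of ordinary differential operators with polynomial coefficients. Every linear map on the polynomials of degree less than $N$ is the restriction of such an operator. So $a$ vanishes on matrices of all sizes, and $a=0$.

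Finally, $\omega_q^\beta\mapsto2^{|\beta|}\omega_q^\beta$ and $\hbar\mapsto\hbar/4$ define an automorphism $\sigma$ of $\mathbb K$. Its fixed elements form a skew field $\mathbb K_0$, which contains the image of $\iota$.

*Proof of Theorem 5.* Consider one matrix $S=S_i$, of size $k$. Let $\iota(S)$ act on the right vector space $\mathbb K_0^k$. Take a maximal independent sequence $v,\iota(S)v,\iota(S)^2v,\dots$, and repeat in the quotient space. This shows that $\iota(S)$ is similar over $\mathbb K_0$ to a block triangular matrix $T$ whose diagonal blocks are companion matrices. A block of size $d$ has ones on the subdiagonal and last column $(a_d,\dots,a_1)^T$. By (4),
$$
\mathcal E_q\iota(\operatorname{tr}S^j)=\mathcal E_q(\operatorname{tr}T^j). \tag{5}
$$

If all the $a_l$ in all blocks vanish, then $S^k=0$, and the first assertion holds for $S$ with any $\theta$. By hypothesis, this is not the case for every $S_i$.

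Otherwise, let $\alpha$ be the minimum of $\operatorname{ord}(a_l)/l$ over all blocks. Form a block diagonal matrix $p$ over $\mathbb F$ from the companion blocks, replacing each $a_l$ by its coefficient at $\hbar^{l\alpha}$. Coefficients at non-integer powers are zero. The trace of the $j$th power of a companion block is a sum of products $a_{l_1}\star\cdots\star a_{l_e}$ with $l_1+\dots+l_e=j$. Therefore
$$
\operatorname{tr}T^j=\hbar^{j\alpha}\operatorname{tr}p^j+\text{higher powers of }\hbar. \tag{6}
$$

We claim that $\alpha>0$. Since $S^{\rm ab}$ is nilpotent, $\iota(S)^k$ is divisible by $\hbar$. So the valuations of the entries of $\iota(S)^j$, and hence of $T^j$, tend to infinity. On the other hand, $\det(I-tp)\ne1$ by the choice of $\alpha$, so $\operatorname{tr}p^j\ne0$ for infinitely many $j$. The claim follows from (6).

Because $a_l\in\mathbb K_0$, the automorphism $\sigma$ multiplies the coefficient of $t^l$ in $\det(I-tp)$ by $4^{l\alpha}$. One such coefficient with $l\ge1$ is non-zero, and it must then depend on a variable of positive order. So Lemma 2 applies. Together with (5) and (6), it shows that

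- $\operatorname{ord}\mathcal E_q\iota(\operatorname{tr}S^j)\le2k\alpha$ for some $q$ and some $j\ge1$;
- $\operatorname{ord}\mathcal E_q\iota(\operatorname{tr}S^j)>2k\alpha$ for all $q$ and all $j>2k$.

Now let $\mu$ be the minimum of $\operatorname{ord}\mathcal E_q\iota(\operatorname{tr}S_i^j)$ over all $q$, $i$ and $j\ge1$. It is finite, and it is not attained when $j>2k_i$. Choose $q,i,j$ which attain it, and a monomial which occurs in the corresponding coefficient of $\hbar^\mu$. Let $\theta(a)$ be the coefficient of $\hbar^\mu$ times this monomial in $\mathcal E_q\iota(a)$.

Then $\theta(a)$ depends on only one homogeneous part of $a$, and $\theta(ab)=\theta(ba)$ by (4). Both assertions hold by the choice of $\mu$. ∎

**Remark 2.** Let $S$ have size $k$, and suppose that $\operatorname{tr}S,\dots,\operatorname{tr}S^{2k}$ are sums of commutators. Then $S^{\rm ab}$ is nilpotent by Newton's identities, so $S$ is nilpotent by Theorem 5. The companion matrix with $S^k=(z_1z_2-z_2z_1)I$ shows that $2k$ cannot be lowered.

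Taking $S=\sum_qA_qz_q$, we see that all long products of complex $n\times n$ matrices $A_q$ vanish as soon as $\operatorname{tr}A_w=0$ for $1\le|w|\le2n$. For comparison, Shitov's bound on lengths of matrix algebras [10] gives this with $O(n\log n)$ in place of $2n$.

For the existence results we need rational series [11]. They form the smallest subalgebra of $\mathbb R\langle\langle z_1,z_2\rangle\rangle$ which contains the polynomials and is closed under inverting series with non-zero constant term.

**Lemma 3.** Let $E$ be $\mathbb P^1$ or a real elliptic curve. The rational series contain a discrete valuation ring with field of fractions isomorphic to $\mathbb R(E)$, whose maximal ideal consists of proper series.

This is the existence statement of [6] in the real, causal form that we need. Appendix A gives a direct construction.

## 7 Proof of the main results

Let $f,g$ be a commuting pair, and let (1) be a minimal realization of $f$. Put $K=\mathbb C(\lambda)$. The feedback $u=\lambda y$ makes $K^n$ a $\mathbb C\langle z\rangle$-module, in which $z_q$ acts by $A_q+\lambda B_qC_q$. We call it the *closed-loop module*.

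Call a two-sided ideal of $\mathbb C\langle z\rangle$ *cofinite* if it has finite codimension over $\mathbb C$. Such an ideal is finitely generated as a left ideal, so products of cofinite ideals are cofinite.

**Lemma 4.** There are a subquotient $M$ of the closed-loop module and a $K$-linear module endomorphism $G$ of $M$ such that

1. $JM=M$ for every cofinite ideal $J$;
2. if $P\in\mathbb C[X,Y]$ and $P(\lambda^{-1},G)=0$, then $P(f,g)f^l=0$ for some $l$.

*Proof.* Let $\mathcal Y$ be the space of signals $y:Q^+\to K^m$. Kernels act on it by (2). Let $z_q$ act by $(z_qy)(w)=y(qw)$, and likewise on kernels. Separating the term $k=0$ in (2) gives
$$
z_q(Fy)=F(z_qy)+(z_qF)\,y(q). \tag{7}
$$
Let $\mathcal Y_0$ be the submodule of signals annihilated by some cofinite ideal.

Each $h\in\mathbb C[f,g]$ has a complex realization with feedthrough. The $K$-span $\mathcal Y_h$ of its zero-input responses is a finite-dimensional submodule of $\mathcal Y_0$, and it contains the columns of every $z_qh$. By (7),
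$$
a(hy)-h(ay)\in\mathcal Y_h\qquad(a\in\mathbb C\langle z\rangle,\ y\in\mathcal Y). \tag{8}
$$
Thus $h$ preserves $\mathcal Y_0$ and induces a module endomorphism of $\mathcal Y/\mathcal Y_0$.

**Construction of $M$.** For $x\in K^n$, define the signal $Ox$ by $(Ox)(vq)=C_qA_vx$. Then $z_qOx=OA_qx$ and $z_qf=OB_q$. Put $R=(1-\lambda f)^{-1}=\sum_l\lambda^lf^l$; the sum is finite on each word. Applying (7) to $Ry=y+\lambda fRy$ gives
$$
z_q(Ry)=R(z_qy)+\lambda ROB_q\,y(q). \tag{9}
$$
In particular, $z_qROx=RO(A_q+\lambda B_qC_q)x$. So $W=RO(K^n)$ is a quotient of the closed-loop module.

Let $\overline W$ be the image of $W$ in $\mathcal Y/\mathcal Y_0$. Since $\lambda fROx=ROx-Ox$, the kernel $f$ acts on $\overline W$ as $\lambda^{-1}$. Choose a cofinite ideal $J_0$ for which $M=J_0\overline W$ has the least dimension. Then $J\overline W=M$ for every cofinite $J\subset J_0$. This proves the first assertion.

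**Construction of $G$.** Some cofinite ideal $J_1$ annihilates $gO(K^n)$. By (9), $a(Ry)-R(ay)\in W$ for all $a$ and $y$. Since $gW=RgO(K^n)$, it follows that $J_1gW\subset W$. Hence
$$
gM=gJ_0J_1\overline W=J_0J_1g\overline W\subset M .
$$
Let $G$ be the restriction of $g$ to $M$.

**The second assertion.** Suppose that $h=P(f,g)$ annihilates $M$. Then $J_0hW\subset\mathcal Y_0$. This space is finite-dimensional by (8), so $JhW=0$ for some cofinite $J$. Comparing powers of $\lambda$, we find that $J$ annihilates $hf^lOx$ for all $l$ and all $x\in\mathbb C^n$.

Choose $c$ such that the words of length less than $c$ span $\mathbb C\langle z\rangle/J$. Since $y(vq)=(z_vy)(q)$, a signal annihilated by $J$ is determined by its values on words of length at most $c$. The signal $hf^cOx$ vanishes on those words, so $hf^cO=0$.

By (7), $z_q(hf^{c+1})=hf^cOB_q=0$. The kernel $hf^{c+1}$ also vanishes on one-letter words, so it is zero. ∎

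*Proof of Theorem 1.* Write the characteristic polynomial of $G$ in the variable $Y$, put $X=\lambda^{-1}$, and clear denominators. This gives $P_1\ne0$ with $\deg_YP_1=\dim M\le n=\operatorname{rank}H_f$. By Lemma 4, some $P=X^lP_1$ satisfies $P(f,g)=0$. ∎

*Proof of Theorem 2.* Reversing words and transposing values is an anti-automorphism of the algebra of kernels. It replaces $(A_q,B_q,C_q)$ by $(A_q^T,C_q^T,B_q^T)$ and preserves the spectral curve. So it suffices to prove the bound $2r$, where $r=\operatorname{rank}[B_1,\dots,B_D]\ge1$.

Let $P_0$ be the irreducible polynomial of a component. It divides $X^lP_1$. If $P_0$ does not involve $Y$, the component is a line and we are done. Otherwise $P_0(\lambda^{-1},Y)$ is an irreducible factor of the characteristic polynomial of $G$. Then
$$
V=M/P_0(\lambda^{-1},G)M
$$
is a non-zero vector space over the function field $L=K[Y]/(P_0)$ of the component. Each $z_q$ acts on $V$ by an $L$-linear map $\widehat A_q$. Put $\tau_w=\operatorname{tr}_L\widehat A_w$. Below, points are points of the smooth projective curve with function field $L$.

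**Step 1: some $\tau_w$ is non-constant.** Suppose not. Then the trace on $V$ defines a map $\tau:\mathbb C\langle z\rangle\to\mathbb C$. Consider the ideal
$$
J=\{a:\tau(ab)=0\text{ for all }b\}.
$$
It suffices to test finitely many $b$, whose operators span all the others over $L$. So $J$ is cofinite. The $L$-span of the operators from $J$ is closed under products and consists of operators of trace zero. It is therefore nilpotent. This contradicts $JV=V$.

The eigenvalues of $\widehat A_w$ are eigenvalues of a matrix over $\mathbb C[\lambda]$. So $\tau_w$ is integral over $\mathbb C[\lambda]$, and its poles are among the poles of $\lambda$.

**Step 2: a lattice of small defect.** Let $\mathcal O\subset K$ be the local ring at $\lambda=\infty$. A *lattice* in a $K$-space is a finitely generated $\mathcal O$-submodule which spans it. For a lattice $\Lambda$ in a module, put
$$
\Lambda^+=\Lambda+\sum_qz_q\Lambda,\qquad \operatorname{def}\Lambda=\dim_{\mathbb C}\Lambda^+/\Lambda .
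$$
In the closed-loop module, $\operatorname{def}\mathcal O^n\le r$. The defect does not increase under intersection with a submodule or passage to a quotient. Hence $V$ has a lattice of defect at most $r$.

We have $(\Lambda_1+\Lambda_2)^+=\Lambda_1^++\Lambda_2^+$ and $(\Lambda_1\cap\Lambda_2)^+\subset\Lambda_1^+\cap\Lambda_2^+$. Counting dimensions modulo $\Lambda_1\cap\Lambda_2$ gives
$$
\operatorname{def}(\Lambda_1+\Lambda_2)+\operatorname{def}(\Lambda_1\cap\Lambda_2)
\le\operatorname{def}\Lambda_1+\operatorname{def}\Lambda_2 .
$$
So the lattices of least defect in $V$ are closed under finite sums. They are also closed under multiplication by non-zero elements of $L$. The integral closure $\mathcal O'$ of $\mathcal O$ in $L$ is a finitely generated $\mathcal O$-module. Therefore some lattice $\Lambda$ of least defect is an $\mathcal O'$-module.

The $\mathcal O'$-module $\Lambda^+/\Lambda$ splits into parts supported at the poles $\mathfrak p$ of $\lambda$. Their dimensions $k_{\mathfrak p}$ satisfy
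$$
\sum_{\mathfrak p}k_{\mathfrak p}\le r .
$$
Define $\varphi_\theta\in L$ by (3), using the maps $\widehat A_q$. Apply Lemma 1 in a basis of the completion of $\Lambda$ at each $\mathfrak p$. We obtain matrices $S_{\mathfrak p}$ of size $k_{\mathfrak p}$ which describe all the poles of every $\varphi_\theta$.

**Step 3: some $S_{\mathfrak p}$ is not nilpotent.** Choose $w=q_1\cdots q_l$ with $\tau_w$ non-constant. Define $l\times l$ matrices $Z_q$ by $Z_qe_i=e_{i+1}$ if $q_i=q$, and $Z_qe_i=0$ otherwise, with indices modulo $l$. Let $\theta(a)$ be the coefficient of $t^l$ in $\operatorname{tr}a(tZ_1,\dots,tZ_D)$. This is a trace functional, and $\varphi_\theta=\tau_w$.

If $S_{\mathfrak p}$ is nilpotent, so is its evaluation over $\mathbb C[[t]]$. Then $\theta(\operatorname{tr}S_{\mathfrak p}^j)=0$ for all $j\geq1$, and $\tau_w$ has no pole at $\mathfrak p$. But $\tau_w$ has a pole somewhere.

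**Step 4: a function of small degree.** Consider
$$
\Delta(t_1,\dots,t_D)=\det\nolimits_L\Big(I-\sum_qt_q\widehat A_q\Big)
$$
in commuting variables. Its coefficients are polynomials in the $\tau_w$, so they are regular where $\lambda$ is finite. For complex $t_q$, the operator in parentheses maps $\Lambda$ into $\Lambda^+$. Hence its determinant has a pole of order at most $k_{\mathfrak p}$ at $\mathfrak p$. If one of these determinants is non-constant, the gonality is at most $r$.

Otherwise $\Delta$ has complex coefficients. Let $\theta(a)$ be any coefficient of $a^{\rm ab}$. Then $\varphi_\theta$ is the corresponding coefficient of $-\log\Delta$, so it has no poles. By Lemma 1, all positive powers of every $S_{\mathfrak p}^{\rm ab}$ have trace zero. Thus every $S_{\mathfrak p}^{\rm ab}$ is nilpotent.

By Step 3, Theorem 5 now applies. For the functional it provides, $\varphi_\theta$ has at least one pole, and its pole at each $\mathfrak p$ has order at most $2k_{\mathfrak p}$. So $\varphi_\theta$ is a non-constant function of degree at most $2r$. ∎

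*Proof of Theorem 3.* We first embed the $D\times D$ matrices of proper rational series in the scalar realizable kernels. Put
$$
a_i=[1\,2\cdots i],\quad b_i=[i\cdots D\,1],\quad c=[1\,2\cdots D\,1],\quad e=[1\,1].
$$
Then $b_ja_i=c$ if $i=j$, and $b_ja_i=0$ otherwise.

A proper rational series has a unique expression $F=F_1z_1+F_2z_2$, and $F_1,F_2$ are rational [11]. Put
$$
\widetilde F=F_1(c,ec)+F_2(c,ec)\,e .
$$
Then $\widetilde Fc=F(c,ec)$ and $\widetilde{FF'}=\widetilde Fc\widetilde{F'}$. For a matrix $(F_{ij})$ of such series, define
$$
\Psi\big((F_{ij})\big)=\sum_{i,j}a_i\widetilde{F_{ij}}\,b_j .
$$
The identities above show that $\Psi$ is linear and multiplicative. Its values are realizable, by the closure properties in §3 and because $b_j$ has no feedthrough.

Multiplying $\Psi((F_{ij}))$ by $b_i$ on the left and by $a_j$ on the right gives $cF_{ij}(c,ec)$. For $D\ge2$, distinct monomials in $c$ and $ec$ correspond to distinct words. So $\Psi$ is injective. Applied to blocks, it embeds the $mD\times mD$ matrices of proper rational series in the realizable $m\times m$ kernels.

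Let $\Gamma\to E$ be the given morphism, of degree $k\le mD$. Let $\phi$ be a uniformizer of the ring in Lemma 3. A basis of $\mathbb R(\Gamma)$ over $\mathbb R(E)$ represents $\mathbb R(\Gamma)$ faithfully by $k\times k$ matrices over $\mathbb R(E)$.

Choose $\gamma$ with $\mathbb R(\Gamma)=\mathbb R(\phi,\gamma)$. After multiplying $\gamma$ by a large power of $\phi$, the matrices of $\phi$ and $\gamma$ have proper rational series as entries. Pad them with zeros to size $mD$, and let $f,g$ be their images under $\Psi$.

A real polynomial without constant term annihilates $(f,g)$ exactly when it annihilates $(\phi,\gamma)$. A polynomial with non-zero constant term annihilates neither pair. A complex polynomial annihilates $(f,g)$ exactly when its real and imaginary parts do. So the spectral curve is the plane model of $\Gamma$ defined by $(\phi,\gamma)$. ∎

*Proof of Theorem 4.* Put $r=mD$ and fix a real elliptic curve $E$. Let $h$ be a real polynomial in $\xi$ of degree $2r^2$, with distinct roots, none of them a root of the cubic. Then $h$ has $4r^2$ simple zeros on $E$. Adjoining $h^{1/r}$ gives a real curve $\Gamma$ of degree $r$ over $E$. It occurs as a spectral curve by Theorem 3, and $\xi$ has degree $2r$ on it.

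Suppose that $\psi\in\mathbb C(\Gamma)$ is non-constant of degree less than $2r$. Then $\psi\notin\mathbb C(E)$. The extension $\mathbb C(\Gamma)/\mathbb C(E)$ is cyclic, so $\mathbb C(E)(\psi)=\mathbb C(E)(h^{1/r'})$ for a divisor $r'>1$ of $r$. By the Riemann–Hurwitz formula, this field has genus greater than $2r^2$.

Castelnuovo's inequality [12, Theorem 3.11.3] says that a function field generated by two subfields, of indices $n_1,n_2$ and genera $g_1,g_2$, has genus at most $n_1g_1+n_2g_2+(n_1-1)(n_2-1)$. For the subfields $\mathbb C(E)$ and $\mathbb C(\psi)$, this is at most $r+(r-1)(2r-2)\le2r^2$. This is a contradiction. ∎

## 8 Conclusions

For commuting DTLSSs with $D\ge2$ modes, $m$ inputs, $m$ outputs and zero initial state, the largest gonality of a component of the spectral curve is exactly $2mD$. We have not classified the curves of gonality between $mD$ and $2mD$ which occur. Our argument also uses power series expansions, so it does not cover matrices over the whole free skew field.

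## A Technical proofs

*Proof of Lemma 1.* Identify $(\Lambda+\sum_qA_q\Lambda)/\Lambda$ with $\mathbb C^k$. Let $S_0$ be multiplication by $s$ on this space; it is nilpotent. Let $H:\mathbb C^k\to\mathbb C^N$ extract the coefficient of $s^{-1}$. Let $E_q:\mathbb C^N\to\mathbb C^k$ send $v$ to the class of $A_qv$. Then
$$
A_q=A_q'+H(s-S_0)^{-1}E_q,
$$
where $A_q'$ has entries in $\mathbb C[[s]]$. Put $\mathbf A=\sum_qA_qz_q$, and define $\mathbf A'$ and $\mathbf E$ in the same way.

Extend $\theta$ linearly over $\mathbb C((s))$. For a matrix series $U$ whose constant term in $z$ is $I$, put $\ell(U)=-\theta(\operatorname{tr}\log U)$. Thus $\varphi_\theta=\ell(I-\mathbf A)$. The map $\theta\circ\operatorname{tr}$ annihilates commutators, so the Campbell–Baker–Hausdorff formula gives $\ell(UU')=\ell(U)+\ell(U')$. Expanding the logarithm also gives $\ell(I-XY)=\ell(I-YX)$ for rectangular $X,Y$, one of which has proper entries. Therefore
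$$
\varphi_\theta=\ell(I-\mathbf A')+\ell\big(I-(s-S_0)^{-1}W\big),\qquad
W=\mathbf E(I-\mathbf A')^{-1}H .
$$

Next we construct a factorization $s-S_0-W=(s-S)U$. Here $S=S_0+S_1+\cdots$ is independent of $s$, the series $U=I+U_1+\cdots$ is regular in $s$, and subscripts denote degree in $z$. In degree $d\ge1$, the required equation is
$$
(s-S_0)U_d-S_d=-W_d+\sum_{0<e<d}S_eU_{d-e}.
$$
It can be solved recursively. Indeed, since $S_0$ is nilpotent, any series $\sum_{i\ge0}F_is^i$ is $(s-S_0)$ times a series regular in $s$, plus the remainder $\sum_iS_0^iF_i$.

The terms $\ell(I-\mathbf A')$ and $\ell(U)$ have no pole. So $\varphi_\theta$ has the same principal part as $\ell(U')$, where $U'=(s-S_0)^{-1}(s-S)$. We have
$$
I-S/s=(I-S_0/s)\,U'.
$$
Apply the Campbell–Baker–Hausdorff formula again, now in powers of $s^{-1}$. The series $\log U'$ is the same in both expansions, since each coefficient receives finitely many contributions. As $\operatorname{tr}S_0^j=0$ for $j\geq1$, we obtain $\ell(U')=\sum_{j\ge1}\theta(\operatorname{tr}S^j)s^{-j}/j$. ∎

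*Proof of Lemma 3.* For $\mathbb P^1$, take the rational series in $z_1$ alone.

Now let $E$ be given by $\eta^2=c(\xi)$, where $c(t)=t^3+at+b$. We compute in a skew field containing $\mathbb R\langle\langle z_1,z_2\rangle\rangle$, provided by the Malcev–Neumann construction [13]. Choose a real $y_0$ with $y_0^2\ne b$, and put
$$
x=z_1,\quad y=y_0+z_2,\quad\kappa=xy-yx,\quad\Delta=y^2-c(x),
$$
$$
\mu=\Delta^{-1}\kappa,\quad\nu=\Delta^{-1}(x\kappa+\kappa x),\quad\xi=\mu^{-2}-\mu^{-1}\nu .
$$
The series $\mu$ and $\nu$ are proper and rational, and $\mu\ne0$.

With $t$ a central variable, direct multiplication gives
$$
\mathcal N=\begin{bmatrix}-y&-(x^2+xt+t^2+a)\\ x-t&y\end{bmatrix},\qquad
\mathcal N^2-c(t)I=\begin{bmatrix}\Delta&-\Delta\nu-\kappa t\\-\kappa&\Delta\end{bmatrix}.
$$
Let matrix polynomials act on columns by $(\sum_iN_it^i)\cdot u=\sum_iN_iu\xi^i$. This action respects products. The columns annihilated by $\mathcal N^2-c(t)I$ are exactly the $u_0w$, where $u_0=(\mu^{-1},1)^T$ and $w$ commutes with $\xi$.

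The action of $\mathcal N$ preserves this set. Hence $\mathcal N\cdot u_0=u_0\eta$, where
$$
\eta=x\mu^{-1}-\mu^{-1}\xi+y
$$
commutes with $\xi$. Applying $\mathcal N$ once more gives $\eta^2=c(\xi)$.

Put $\rho=(x+y\mu)(1-\nu\mu)^{-1}\mu$. The formulas for $\xi$ and $\eta$ give
$$
\psi:=\xi^{-1}=(1-\mu\nu)^{-1}\mu^2,\qquad
\phi:=-\xi\eta^{-1}=(1-\mu\rho)^{-1}\mu .
$$
Both are non-zero proper rational series. In particular $\xi$ is transcendental over $\mathbb R$, so $\mathbb R(\phi,\psi)=\mathbb R(\xi,\eta)\cong\mathbb R(E)$.

The relation between them is $\psi=\phi^2(1+a\psi^2+b\psi^3)$, and this plane curve is smooth at the origin. Its local ring there consists of the quotients of polynomials in $\phi,\psi$ whose denominator has non-zero constant term. This is the required discrete valuation ring. ∎
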